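# Optimal Round Complexity of Lower-Level Agnostic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In lower-level (LL) agnostic bilevel optimization, the learner can differentiate the upper-level (UL) objective but sees the LL problem only through approximate solutions, called responses. Qiu, Khanduri and Liu proved an $O(T^{-1})$ bound on the squared hypergradient norm after $T$ rounds of response queries, with a dimension-dependent constant and error floor. We improve their bound to
$$O\Big(\frac{BL_y\Delta}{T}+\frac{(L_fL_y\Delta^2)^{2/3}}{T^{4/3}}+\beta^2\Big).$$
Here $L_f$ and $L_y$ are the smoothness constants of the UL objective and of the response, $B$ bounds the sensitivity of the UL objective to the response, $\Delta$ is the initial gap, and $\beta$ is the bias due to inexact responses. The UL smoothness thus leaves the $T^{-1}$ term, without any higher-order smoothness assumption. When $BL_y\le L_f$, we prove a matching lower bound for randomized algorithms in high dimension. If the UL objective is known in full and computation is free, the corresponding term of the round complexity falls from $\varepsilon^{-3/2}$ to $\varepsilon^{-4/3}$, and this exponent is again optimal. We also improve the total number of response queries and treat stochastic oracles.

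## 1 Introduction

A bilevel problem asks for a decision whose cost depends on the solution of a second optimization problem:
$$\min_{x\in\mathbb R^{d_u}}\ \ell(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^{d_l}}g(x,y).\tag{1}$$
Its hypergradient is
$$\nabla\ell(x)=\nabla_xf(x,y^*(x))+\nabla y^*(x)^\top\nabla_yf(x,y^*(x)).$$
In the *LL agnostic* setting of Qiu, Khanduri and Liu [1], the function $g$ is hidden. The learner may evaluate $\nabla f$ and may ask an oracle for a response $\bar y(x)\approx y^*(x)$. A response can cost a whole training run or simulation. We therefore count responses and *rounds*, where a round is a batch of response queries submitted together.

The LeGo-BiO algorithm of [1] uses one round of $d_u+1$ responses per gradient step. Write $H:=BL_y$, and let $L$ be the smoothness constant of the composite objective, which is of order $L_f+H$. Theorem 4.6 of [1] bounds the average squared hypergradient norm by
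$$O\Big(\frac{(\sqrt{d_u}\,L+\sqrt{d_l}\,H)\Delta}{T}+d_u\beta^2\Big).$$

Gradient descent with accurate finite differences already removes the dimension factors from this bound. The benchmark to beat is therefore $O(L\Delta\varepsilon^{-2})$ rounds and $O(d_uL\Delta\varepsilon^{-2})$ responses for gradient norm $\varepsilon$. This benchmark charges the LL oracle for the curvature of $f$, although the learner can differentiate $f$ itself. We ask how much of that charge is necessary.

Our method, ReX-BiO (**Re**sponse-e**X**trapolating **Bi**level **O**ptimization), predicts the response by an affine model and takes many UL steps per round. The table omits constant factors and the cost of the first round.

| Method | Rounds | Responses | Floor |
|---|---|---|---|
| LeGo-BiO [1] | $(\sqrt{d_u}L+\sqrt{d_l}H)\Delta\varepsilon^{-2}$ | $d_u\times$ rounds | $d_u\beta^2$ |
| Finite-difference gradient descent | $L\Delta\varepsilon^{-2}$ | $d_u\times$ rounds | $\beta^2$ |
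| ReX-BiO, period $1$ | $H\Delta\varepsilon^{-2}+\sqrt{L_fL_y}\,\Delta\varepsilon^{-3/2}$ | $d_u\times$ rounds | $\beta^2$ |
| ReX-BiO, period $d_u$ | same as responses | $d_uH\Delta\varepsilon^{-2}+\sqrt{d_uL_fL_y}\,\Delta\varepsilon^{-3/2}$ | $\beta^2$ |

The paper makes four contributions.

- We prove the last two rows. The leading term improves on the benchmark by the factor $L/H$, which can be arbitrarily large. When $B=0$, the rate improves from $T^{-1}$ to $T^{-4/3}$.
- We show that the same numbers of rounds and responses suffice with stochastic UL gradients. We also cover sampled responses.
- We prove that the round complexity in the third row is optimal in high dimension when $H\le L_f$. The lower bound allows randomization, large batches, and many adaptive UL queries between rounds.
- When $f$ is known in full, we replace the $\varepsilon^{-3/2}$ term by $(L_fL_y^2)^{1/3}\Delta\varepsilon^{-4/3}$ plus a doubly logarithmic term. We prove that the $\varepsilon^{-4/3}$ term is necessary.

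## 2 Related Work

Three lines of research bear on our results.

**1) Bilevel Optimization from Responses:** The closest work is [1], whose information model and coordinate-wise Jacobian estimate we adopt. Response differences were used earlier by Sow, Ji and Liang [2], and follower-agnostic methods were studied in [3]. The methods of [4, 5] combine exact UL gradients with zeroth-order estimates of nonsmooth responses and target generalized stationarity. All of these methods request new responses at each UL step.

**2) Composite Models and Lazy Updates:** Linearizing the inner map while keeping the outer function is the Gauss–Newton, or prox-linear, principle [6, 7]. A finite-difference version appears in [8]. For a convex Lipschitz outer function, $O(H\Delta\varepsilon^{-2})$ linearizations make a proximal stationarity measure small [7]. Our outer function is nonconvex, and we bound the actual gradient.

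Skipping calls to an expensive oracle is the idea of gradient sliding [9]. Periodic Jacobian updates go back to Shamanskii [10], and our factor $\sqrt{d_u}$ comes from the same balance as in lazy Hessian methods [11]. Our algorithm for known $f$ draws on the proof of Ekeland's principle [12].

**3) Lower Bounds for Stationarity:** Carmon et al. [13] proved that $\Omega(L\Delta\varepsilon^{-2})$ gradient calls are needed in high dimension. The exponents $3/2$ and $4/3$ occur there under Lipschitz second and third derivatives, which we do not assume. Xia and Yuan [14] proved the corresponding $\Omega(d\,\varepsilon^{-2})$ bound for function values.

We use a variant of the chain of [13] and the standard technique of hiding random directions from parallel queries [15]. Cancelling a link of the chain by a gate also appears in [14]. The new feature of our construction is that the gate lies in $f$, only a response can open it, and it vanishes on the response graph.

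## 3 The ReX-BiO Algorithm

Let $\bar y_t$ be the oracle's response map in round $t$. At an anchor $a_t$, with radius $R$ and $s=R/\sqrt{d_u}$, define
$$J=\operatorname{clip}\Big[\frac{\bar y_t(a_t+se_j)-\bar y_t(a_t)}{s}\Big]_{j=1}^{d_u},\tag{2}$$
where clip lowers every singular value exceeding $1$ to $1$.

**Deterministic pseudo-hypergradient.** We use $J$ both in the chain rule and to predict the response:
$$h_t(x)=[\,I\ \ J^\top]\,\nabla f\big(x,\ \bar y_t(a_t)+J(x-a_t)\big).\tag{3}$$
The prediction error is quadratic in the distance travelled. Since $L_f$ multiplies only this error, UL curvature limits the radius to order $\sqrt\varepsilon$ instead of order $\varepsilon$.

> **Algorithm 1 (ReX-BiO).** *Input:* $a_0=x_0$, rounds $T$, period $p$, radius $R$, inner length $m$.
>
> For $t=0,\dots,T-1$:
> 1. Query $\bar y_t(a_t)$. If $p$ divides $t$, make the other queries in (2) in the same round and update $J$.
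> 2. Set $x_{t,0}=a_t$. For $k=0,\dots,m-1$, set $h_{t,k}=h_t(x_{t,k})$ and $x_{t,k+1}=x_{t,k}-\frac Rm\,h_{t,k}/\|h_{t,k}\|$, with $0/0=0$.
> 3. Set $a_{t+1}=x_{t,m}$.
>
> *Output:* Let $\bar h$ be the mean of the $Tm$ numbers $\|h_{t,k}\|$. Draw $(t,k)$ uniformly among the pairs with $\|h_{t,k}\|\le2\bar h$, and return $\hat x=x_{t,k}$.

**Stochastic pseudo-hypergradient.** With stochastic oracles, $\nabla f$ in (3) is an average of $b_f$ fresh samples. Each column in (2) is, before clipping, an average of $b_y$ independent difference quotients. Each quotient uses one sample at both of its points.

## 4 Theoretical Performance Analysis

Vector norms are Euclidean, and matrix norms are operator norms unless marked otherwise. The constants $c,C$ and those hidden in $O(\cdot)$ in our theorems are absolute. We take $L_f,L_y,\Delta>0$ and $B\ge0$.

### 4.1 Assumptions

Write $\bar\ell_t(x)=f(x,\bar y_t(x))$, and recall that $H=BL_y$.

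**Assumption 4.1 (UL Objective).** The map $\nabla f=(\nabla_xf,\nabla_yf)$ is $L_f$-Lipschitz. The function $\ell$ is differentiable, and $\ell(x_0)-\inf\ell\le\Delta$.

**Assumption 4.2 (LL Response).** For all $t$ and $x$:

1. $\nabla\bar y_t$ is $L_y$-Lipschitz, and $\|\nabla\bar y_t(x)\|\le1$.
2. $\|\nabla_yf(x,\bar y_t(x))\|\le B$.
3. $\|\nabla\bar\ell_t(x)-\nabla\ell(x)\|\le\beta_t$.

Part 1 is Assumption 4.3(2) of [1] in suitable units. A Jacobian bound $B_y>1$ is reduced to $1$ by rescaling $y$. This replaces $(L_f,B,L_y)$ by $(B_y^2L_f,\,B_yB,\,L_y/B_y)$ and preserves $H$.

Part 2 is weaker than the bound in [1], which is imposed at all $(x,y)$. Our $B$ is small when the response is nearly stationary for $f(x,\cdot)$, as happens when the two levels have nearly aligned or nearly opposed objectives.

Part 3 is the form in which the LL error $\delta_t$ enters the proof of [1, Lemma D.2], where $\beta_t$ is proportional to $\delta_t$. That paper obtains it by stating its Lipschitz condition for the total derivative of $f$. We state the Lipschitz condition for the partial gradients, as is customary [16], and list part 3 separately. Nothing more is assumed about $g$.

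**Assumption 4.3 (Stochastic Oracles).** Samples of $\nabla f$ are unbiased and have variance at most $\sigma_f^2$. Sampled responses $\bar y_t(\cdot;\zeta)$ are continuously differentiable, have mean $\bar y_t$, and satisfy
$$\mathbb E\|(\nabla\bar y_t(x;\zeta)-\nabla\bar y_t(x))e_j\|^2\le\sigma_y^2\quad\text{for all }x,j.$$

As in [1, Eq. (5)], the response inside the argument of $\nabla f$ is the mean response. We need one such response per round.

**Definition 4.4 ($\varepsilon$-Stationarity).** A random point $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla\ell(\hat x)\|^2\le\varepsilon^2$.

Our $\varepsilon^2$ is the $\epsilon$ of [1].

### 4.2 Main Convergence Results

**Theorem 4.5 (Deterministic Setting).** *Let Assumptions 4.1 and 4.2 hold, and suppose that $\bar y_t$ changes only at multiples of $p$. Choose*
$$\varepsilon\ge\max\Big\{\Big(\frac{pH\Delta}{T}\Big)^{1/2},\ \Big(\frac{pL_fL_y\Delta^2}{T^2}\Big)^{1/3}\Big\},\qquad R=\frac{\Delta}{T\varepsilon},\qquad m=\Big\lceil\frac{L_fR}{\varepsilon}\Big\rceil.\tag{4}$$
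*Then Algorithm 1 uses $T+d_u\lceil T/p\rceil$ responses and at most $T+L_f\Delta/\varepsilon^2$ UL gradients, and*
$$\mathbb E\|\nabla\ell(\hat x)\|^2=O\Big(\varepsilon^2+\frac1T\sum_{t=0}^{T-1}\beta_t^2\Big).$$
*In particular, $p=1$ and the smallest admissible $\varepsilon$ give*
$$\mathbb E\|\nabla\ell(\hat x)\|^2=O\Big(\frac{H\Delta}{T}+\frac{(L_fL_y\Delta^2)^{2/3}}{T^{4/3}}+\frac1T\sum_{t=0}^{T-1}\beta_t^2\Big).$$

The proof is in Appendix C. For $p=1$, the oracle may change in every round.

**Corollary 4.6.** *In the setting of Theorem 4.5, suppose that $\beta_t\le c\varepsilon$ for all $t$. Then an $\varepsilon$-stationary point is found in*
$$O\Big(1+\frac{H\Delta}{\varepsilon^2}+\frac{\sqrt{L_fL_y}\,\Delta}{\varepsilon^{3/2}}\Big)\ \text{rounds, for }p=1,$$
*or with*
$$O\Big(d_u+\frac{d_uH\Delta}{\varepsilon^2}+\frac{\sqrt{d_uL_fL_y}\,\Delta}{\varepsilon^{3/2}}\Big)\ \text{responses, for }p=d_u.$$

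The saving in rounds costs no extra UL gradients. If $p=1$, $H\le L_f$ and $L_y\varepsilon\le L_f$, their number is $O(1+L_f\Delta/\varepsilon^2)$, as for gradient descent.

**Theorem 4.7 (Stochastic Setting).** *Under the conditions of Theorem 4.5 and Assumption 4.3, the stochastic version of Algorithm 1 satisfies*
$$\mathbb E\|\nabla\ell(\hat x)\|^2=O\Big(\varepsilon^2+\frac1T\sum_{t=0}^{T-1}\beta_t^2+\frac{\sigma_f^2}{b_f}+\Big(B^2+\frac{L_f\varepsilon}{L_y}\Big)\frac{d_u\sigma_y^2}{b_y}\Big).$$

This theorem is also proved in Appendix C.

**Corollary 4.8.** *Under Assumption 4.3, the round bound of Corollary 4.6 holds with batch sizes*
$$b_f=O\Big(1+\frac{\sigma_f^2}{\varepsilon^2}\Big),\qquad b_y=O\Big(1+\frac{d_u\sigma_y^2\,(B^2+L_f\varepsilon/L_y)}{\varepsilon^2}\Big).$$
*The response bound holds after multiplication by $b_y$.*

When only the UL gradients are noisy, the response count is therefore the deterministic one. In that case Theorem 4.8 of [1] gives a count of order $d_u^2\varepsilon^{-4}$.

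The next result allows the learner unlimited computation with $f$.

**Theorem 4.9 (Known UL Objective).** *Let Assumptions 4.1 and 4.2 hold with a fixed map $\bar y$ and bias $\beta\le\varepsilon$. A deterministic algorithm that is given $f$ finds $\hat x$ with $\|\nabla\ell(\hat x)\|\le5\varepsilon$ in*
$$O\Big(\frac{H\Delta}{\varepsilon^2}+\frac{(L_fL_y^2)^{1/3}\Delta}{\varepsilon^{4/3}}+\log\log\Big(4+\frac{L_f}{L_y\varepsilon}\Big)\Big)$$
*rounds of $d_u+1$ responses. If $B>0$ and $\|\nabla_yf\|\le B$ everywhere, as in [1], then*
$$O\big(H\Delta/\varepsilon^2+\log\log(4+L_f/H)\big)$$
*rounds suffice.*

The proof is in Appendix D.

### 4.3 Lower Bounds

A *$(T,Q)$-algorithm* is a randomized algorithm that uses at most $T$ rounds. Before, between and after the rounds, it may query $(f,\nabla f)$ adaptively at arbitrary points. It makes at most $Q$ queries of the two kinds in total. Define
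$$T_1=\frac{\min\{H\Delta,\ L_f\Delta+B^2\}}{\varepsilon^2}+\frac{\sqrt{L_fL_y}\,\Delta}{\varepsilon^{3/2}},\qquad T_2=\frac{\min\{H\Delta,\ B^2\}}{\varepsilon^2}+\frac{(L_fL_y^2)^{1/3}\Delta}{\varepsilon^{4/3}}.$$

**Theorem 4.10 (Lower Bounds).** *Suppose that $L_y\varepsilon\le cL_f$ and*
$$\min\{d_u,d_l\}\ge C\,\frac{L_f}{L_y\varepsilon}\,T_1\log(2+QT_1).$$
*Consider the instances of Assumptions 4.1 and 4.2 with $\bar y_t=y^*$ and $g(x,\cdot)$ $1$-strongly convex. If a $(T,Q)$-algorithm achieves $\|\nabla\ell(\hat x)\|\le\varepsilon$ with probability at least $1/2$ on every such instance, then*
$$T\ge cT_1-1.$$
*An algorithm that is additionally given $f$ in full still needs $T\ge cT_2-1$.*

The proof is in Appendix E. The first bound matches Corollary 4.6 whenever $H\le L_f+B^2/\Delta$. This includes the whole range $H\le L_f$, where our upper bound improves on the benchmark. The second bound matches the first part of Theorem 4.9, up to the additive $\log\log$ term, when $B=0$ or $H\Delta\le B^2$.

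The floor $\beta^2$ is also necessary. In one dimension, take
$$f(x,y)=\phi(x-y),\qquad \phi'(t)=\tfrac{L_f}{2}\max\{-\delta,\min\{t,\delta\}\},\qquad \bar y\equiv0.$$
The two instances $y^*\equiv\pm\delta$ have identical oracles and satisfy Assumption 4.2 with $B=\beta=L_f\delta/2$. At every $x$, one of them has $|\ell'(x)|=\beta$. Hence any algorithm has $\mathbb E|\ell'(\hat x)|^2\ge\beta^2/2$ on one of them.

## 5 Conclusion

The $\varepsilon^{-2}$ part of the LL cost of agnostic bilevel optimization is governed by the response curvature $BL_y$. UL curvature adds order $\varepsilon^{-3/2}$ rounds under gradient access, and order $\varepsilon^{-4/3}$ rounds when $f$ is known. Both exponents are optimal in high dimension.

## References

[1] P. Qiu, P. Khanduri, J. Liu. Lower-level agnostic bilevel optimization. arXiv:2611.10223, 2026.

[2] D. Sow, K. Ji, Y. Liang. On the convergence theory for Hessian-free bilevel algorithms. arXiv:2110.07004.

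[3] C. Maheshwari, J. Cheng, S. S. Sastry, L. Ratliff, E. Mazumdar. Follower agnostic methods for Stackelberg games. arXiv:2302.01421.

[4] M. Fischer, D. Paccagnan. Black-box followers, white-box leaders: Partial zeroth-order methods for MPECs. arXiv:2605.16685, 2026.

[5] Z. Jiang, S. Bolognani. Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses. arXiv:2609.08021, 2026.

[6] Yu. Nesterov. Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optim. Methods Softw.*, 2007.

[7] D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.

[8] D. Davar, G. N. Grapiglia. TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization. arXiv:2410.09165.

[9] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

[10] V. E. Shamanskii. A modification of Newton's method. *Ukrainian Math. J.*, 1967.

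[11] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

[12] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

[13] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[14] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[15] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[16] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

## Appendix A. Discussion

**Total number of responses.** Theorem 4.10 concerns rounds. For individual queries, put $N_0=\min\{H\Delta,B^2\}/\varepsilon^2$. Xia and Yuan [14] show that finding a point of gradient norm at most $\varepsilon$ for a $B$-Lipschitz, $H$-smooth function with gap $\Delta$ takes $\Omega(d_uN_0)$ values, provided $N_0\ge C$ and $d_u\ge CN_0\log(2+N_0)$.

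Taking $f(x,y)=By$ shows that our term $d_uH\Delta/\varepsilon^2$ is optimal in that range when $H\Delta\le B^2$. We do not prove that the term $\sqrt{d_uL_fL_y}\,\Delta\varepsilon^{-3/2}$ is optimal.

**Computation.** Unlike LeGo-BiO, Algorithm 1 stores a $d_l\times d_u$ matrix. Its tuning uses the problem constants but not $\beta_t$. Theorem 4.9 solves nonconvex subproblems globally, so it bounds only the oracle cost.

## Appendix B. Supporting Lemmas

We drop the round index in this appendix.

**Lemma B.1.** *The matrix (2), computed at $a$, satisfies $\|J-\nabla\bar y(a)\|\le L_yR/2+\nu$. Here $\nu=0$ in the deterministic setting, and $\mathbb E\nu^2\le d_u\sigma_y^2/b_y$ in the stochastic setting.*

*Proof.* The $j$-th exact difference quotient equals $\int_0^1\nabla\bar y(a+use_j)e_j\,du$. It is within $L_ys/2$ of $\nabla\bar y(a)e_j$, so the Frobenius error is at most $\sqrt{d_u}L_ys/2=L_yR/2$.

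By the same integral formula and Jensen's inequality, a sampled quotient is unbiased with variance at most $\sigma_y^2$. Let $\nu$ be the Frobenius norm of the averaged sampling error. Then $\mathbb E\nu^2\le d_u\sigma_y^2/b_y$.

Clipping is the Frobenius projection onto the convex set $\{J:\|J\|\le1\}$, which contains $\nabla\bar y(a)$. It therefore does not increase the Frobenius error. ∎

**Lemma B.2.** *If $\|J\|\le1$, then for all $x,x',y'$,*
$$\big\|[\,I\ \ J^\top]\nabla f(x',y')-\nabla\bar\ell(x)\big\|\le\sqrt2L_f\|(x',y')-(x,\bar y(x))\|+B\|J-\nabla\bar y(x)\|.$$
*In particular, $\nabla\bar\ell$ is $(2L_f+H)$-Lipschitz.*

*Proof.* The vector on the left equals
$$[\,I\ \ J^\top]\big(\nabla f(x',y')-\nabla f(x,\bar y(x))\big)+(J-\nabla\bar y(x))^\top\nabla_yf(x,\bar y(x)),$$
and $\|[\,I\ \ J^\top]\|\le\sqrt2$. For the last claim, take $y'=\bar y(x')$ and $J=\nabla\bar y(x')$. ∎

## Appendix C. Theoretical Analysis for ReX-BiO

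Define
$$E_{t,k}=\sup_{x\in[x_{t,k},\,x_{t,k+1}]}\|h_{t,k}-\nabla\ell(x)\|.$$
Let $\overline E$ and $\overline{E^2}$ be the means of $E_{t,k}$ and $E_{t,k}^2$ over all $Tm$ pairs. The next two lemmas hold for every realization of the samples.

### C.1 Descent in the Upper-Level Objective

**Lemma C.1.** *The mean of $\|\nabla\ell(\hat x)\|^2$ over the final random draw is at most $16\varepsilon^2+20\overline{E^2}$.*

*Proof.* The mean value theorem gives
$$\ell(x_{t,k+1})-\ell(x_{t,k})\le-\frac Rm\big(\|h_{t,k}\|-E_{t,k}\big).$$
This also holds when $h_{t,k}=0$. Summing over all pairs yields $\bar h\le\Delta/(RT)+\overline E=\varepsilon+\overline E$.

By Markov's inequality, at least half of the pairs are eligible for output. Each eligible pair has $\|\nabla\ell(x_{t,k})\|^2\le8\bar h^2+2E_{t,k}^2$. The mean over these pairs is thus at most
$$8\bar h^2+4\overline{E^2}\le16\varepsilon^2+20\overline{E^2}.\qquad∎$$

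### C.2 The Gradient Approximation Error

Let $\xi_{t,k}$ be the sampling error of the averaged UL gradient. Let $\nu_t$ be the quantity in Lemma B.1 for the matrix used in round $t$.

**Lemma C.2.** *Under (4),*
$$E_{t,k}\le6\varepsilon+\beta_t+(B+\sqrt2L_fR)\nu_t+\sqrt2\|\xi_{t,k}\|.$$

*Proof.* The matrix $J$ was computed at a point within distance $(p-1)R$ of $a_t$, and the response map has not changed since. By Lemma B.1, every $x$ with $\|x-a_t\|\le R$ satisfies
$$\|J-\nabla\bar y_t(x)\|\le\eta:=\tfrac32pL_yR+\nu_t.$$
Integrating along the segment from $a_t$ to $x_{t,k}$ shows that the prediction $y_{t,k}=\bar y_t(a_t)+J(x_{t,k}-a_t)$ is within $\eta R$ of $\bar y_t(x_{t,k})$. Hence, for $x\in[x_{t,k},x_{t,k+1}]$,
$$\|(x_{t,k},y_{t,k})-(x,\bar y_t(x))\|\le\eta R+\sqrt2R/m.$$
Lemma B.2 and Assumption 4.2(3) now give
$$E_{t,k}\le\frac{2L_fR}{m}+(B+\sqrt2L_fR)\eta+\beta_t+\sqrt2\|\xi_{t,k}\|.$$
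By (4), each of $L_fR/m$, $pHR$ and $pL_fL_yR^2$ is at most $\varepsilon$. Finally, $2+\frac32(1+\sqrt2)<6$. ∎

### C.3 Proofs of Theorems 4.5 and 4.7

In the deterministic setting, $\nu_t=0$ and $\xi_{t,k}=0$. Lemmas C.1 and C.2 then give the bound of Theorem 4.5. The response count is immediate from the algorithm, and $Tm\le T+L_f\Delta/\varepsilon^2$.

In the stochastic setting, square the bound of Lemma C.2 and use
$$\mathbb E\|\xi_{t,k}\|^2\le\frac{\sigma_f^2}{b_f},\qquad\mathbb E\nu_t^2\le\frac{d_u\sigma_y^2}{b_y},\qquad L_f^2R^2\le\frac{L_f\varepsilon}{L_y}.$$
Lemma C.1 then gives Theorem 4.7.

For Corollaries 4.6 and 4.8, replace $\varepsilon$ by a small constant multiple of itself and take the least $T$ satisfying (4), namely
$$T=\Big\lceil\max\Big\{\frac{pH\Delta}{\varepsilon^2},\ \frac{\sqrt{pL_fL_y}\,\Delta}{\varepsilon^{3/2}}\Big\}\Big\rceil.$$
For $p=d_u$, the deterministic response count is at most $2T+d_u$. ∎

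## Appendix D. Theoretical Analysis for a Known UL Objective

### D.1 The Model Step

Set
$$r_0=\min\Big\{\frac{\varepsilon}{128H},\ \Big(\frac{\varepsilon}{64L_fL_y^2}\Big)^{1/3}\Big\},\qquad\mathcal E(r)=\frac{\varepsilon r^2}{64r_0},$$
with $\varepsilon/0=\infty$. For the second statement of Theorem 4.9, take $r_0=\varepsilon/(128H)$ instead.

Given $a$ and $r\le r_0$, spend one round computing (2) with radius $r$, and put
$$M(x)=f(x,\bar y(a)+J(x-a)).$$
On the ball $\|x-a\|\le r$, the predicted response has error at most $L_yr^2$, by Lemma B.1 and Taylor's formula. Expanding $f(x,\cdot)$ at $\bar y(x)$ gives
$$|M(x)-\bar\ell(x)|\le Hr^2+\tfrac12L_fL_y^2r^4.$$
If $\|\nabla_yf\|\le B$ everywhere, the last term can be dropped. In both cases $|M-\bar\ell|\le\mathcal E(r)$ on the ball.

For $\theta>0$, let $a^+=\mathcal S(a,r,\theta)$ minimize $M(x)+\theta\|x-a\|$ over the ball.

**Lemma D.1.** *For every $x$ with $\|x-a\|\le r$,*
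$$\bar\ell(a^+)+\theta\|a^+-a\|\le\bar\ell(a)+2\mathcal E(r),\tag{5}$$
$$\bar\ell(a^+)\le\bar\ell(x)+\theta\|x-a^+\|+2\mathcal E(r).\tag{6}$$

*Proof.* Minimality gives $\bar\ell(a^+)+\theta\|a^+-a\|\le\bar\ell(x)+\theta\|x-a\|+2\mathcal E(r)$. Taking $x=a$ gives (5), and the triangle inequality gives (6). ∎

### D.2 Proof of Theorem 4.9

*First phase.* Starting from $x_0$, repeat $a\leftarrow\mathcal S(a,r_0,2\varepsilon)$ until a step has length at most $r_0/2$. The function $\ell-\bar\ell$ is $\varepsilon$-Lipschitz. By (5), each longer step therefore decreases $\ell$ by at least
$$\varepsilon r_0/2-2\mathcal E(r_0)\ge\varepsilon r_0/4.$$
The phase takes at most $1+4\Delta/(\varepsilon r_0)$ rounds. Denote its last step by $a_0\to a_1$.

*Second phase.* Define
$$r_k=2^{1-k-2^k}r_0,\qquad\theta_k=(3-2^{-k})\varepsilon,\qquad a_{k+1}=\mathcal S(a_k,r_k,\theta_k).$$
Then $r_{k+1}\le r_k/2$ and $2^kr_k^2/r_0=4r_{k+1}$.

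We claim that $\|a_{k+1}-a_k\|\le r_k/2$ for all $k$. This holds for $k=0$. If it holds for $k$, then $\|a_{k+2}-a_k\|\le r_k$. Add (6) for step $k$, with $x=a_{k+2}$, to (5) for step $k+1$. This gives
$$(\theta_{k+1}-\theta_k)\|a_{k+2}-a_{k+1}\|\le4\mathcal E(r_k).$$
Hence $\|a_{k+2}-a_{k+1}\|\le2^kr_k^2/(8r_0)=r_{k+1}/2$, which proves the claim.

*Termination.* Stop at the first $k$ with $(2L_f+H)r_k\le\varepsilon$, and return $\hat x=a_{k+1}$. If $\nabla\bar\ell(\hat x)\ne0$, apply (6) at the point reached from $\hat x$ by moving a distance $r_k/2$ along $-\nabla\bar\ell(\hat x)$. By the claim, this point is in the ball. With Lemma B.2 we obtain
$$\|\nabla\bar\ell(\hat x)\|\le\theta_k+\frac{4\mathcal E(r_k)}{r_k}+\frac{(2L_f+H)r_k}{4}\le4\varepsilon.$$
Thus $\|\nabla\ell(\hat x)\|\le5\varepsilon$.

The second phase takes $O(\log\log(4+L_fr_0/\varepsilon))$ rounds. Substituting the two choices of $r_0$ gives the two bounds. ∎

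## Appendix E. Theoretical Analysis for the Lower Bounds

We construct one hard composite objective and split it between the UL objective and the response in four ways.

### E.1 The Chain

Fix smooth nondecreasing functions $\Psi$ and $\Phi$ on $\mathbb R$ such that:

- $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$.
- $0\le\Phi\le4$, $\Phi(t)=2+t$ on $[-1,1]$, and $\Phi'=0$ outside $[-2,2]$.

Put $K=(1+\|\Psi'\|_\infty)(\|\Phi'\|_\infty+4\|\Psi'\|_\infty)$ and $\rho=2K+2$. For $z\in\mathbb R^q$, let
$$\Pi(z)=\big(1-\Psi(\|z\|/(2\rho))\big)z.$$
This map is the identity for $\|z\|\le\rho$. It satisfies $\|\Pi(z)\|\le2\rho$ and $\|\nabla\Pi\|\le1+\|\Psi'\|_\infty$, and its Jacobian is $O(1)$-Lipschitz. Let $V\ge0$ be the Huber function with $V(0)=0$ whose gradient is half the projection onto the ball of radius $\rho$.

Draw $u_1,\dots,u_n$ independently and uniformly from $\mathcal U=\{\pm q^{-1/2}\}^q$. For $X=(X_1,\dots,X_n)\in(\mathbb R^q)^n$, set $w_0=1$, $w_i=\langle u_i,\Pi(X_i)\rangle$, and
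$$\mathcal L(X)=-\sum_{i=1}^n\Psi(w_{i-1})\Phi(w_i)+\sum_{i=1}^nV(X_i).$$
We call the $i$-th term of the first sum *link* $i$.

**Lemma E.1.** *We have $\mathcal L(0)-\inf\mathcal L\le4n$, $\|\nabla\mathcal L\|=O(\sqrt n)$ and $\operatorname{Lip}(\nabla\mathcal L)=O(1)$. If $w_n<1$, then $\|\nabla\mathcal L(X)\|>1/2$.*

*Proof.* The gap bound follows from $\mathcal L(0)\le0$ and $\mathcal L\ge-4n$. Each link involves at most two adjacent blocks and has bounded first and second derivatives. The even links together have a block-diagonal Hessian, and so do the odd links. This gives the regularity bounds.

The links contribute at most $K$ to the norm of each block of the gradient. If some $\|X_i\|\ge\rho$, that block of $\nabla\mathcal L$ has norm at least $\rho/2-K=1$.

Otherwise $\Pi$ is the identity near every $X_i$. Let $j$ be the first index with $w_j<1$. Then $\Psi(w_{j-1})=1$, and so
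$$\langle\nabla_{X_j}\mathcal L,u_j\rangle\le-\Phi'(w_j)+w_j/2.$$
The right side is below $-1/2$ both when $-1\le w_j<1$ and when $w_j<-1$. ∎

### E.2 The Gate

For $0<\tau\le1/8$ and $w,v\in\mathbb R^n$, define
$$S_i(w)=\sum_{j\ge i}(|w_j|-\tau)_+^2,\qquad\omega_i(w)=1-\Psi\big(S_i(w)/\tau^2\big),$$
$$G(w,v)=\sum_{i=1}^n\Psi(w_{i-1})\,\big(1-\Psi(v_i)\big)\,w_i\,\omega_i(w).$$
At the frontier of the chain, $G$ cancels the dependence of link $i$ on $w_i$ unless $v_i$ is large.

**Lemma E.2.** *As a function of $(w,\tau v)$, the gate $G$ has a gradient that is bounded by $O(1)$ and is $O(1/\tau)$-Lipschitz.*

*Proof.* The gradient $\nabla S_i$ is $2$-Lipschitz and has norm $2\sqrt{S_i}$. On the support of $\omega_i$ we have $S_i\le\tau^2$, so $|w_j|\le2\tau$ for all $j\ge i$. It follows that $\|\nabla\omega_i\|=O(1/\tau)$ and $\operatorname{Lip}(\nabla\omega_i)=O(1/\tau^2)$.

Consequently $w_i\omega_i$ has size $O(\tau)$, and its gradient has size $O(1)$ and is $O(1/\tau)$-Lipschitz. The first two derivatives of $\Psi(v_i)$ with respect to $\tau v_i$ are $O(1/\tau)$ and $O(1/\tau^2)$. The product rule gives the asserted bounds for each summand.

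The $i$-th summand is supported in the closed set
$$\{w_{i-1}\ge\tfrac12,\ \ |w_j|\le\tfrac14\ \text{ for all }j\ge i\}.$$
These sets are pairwise disjoint, so the same bounds hold for the sum. ∎

### E.3 Four Families of Instances

Each family consists of a UL function $\mathcal F(X,Y)$ and a response $\mathcal Y(X)$. In families I and II, $Y$ is a scalar, $\mu>0$ is a parameter, and $\tau=1/8$.

**I.** $\mathcal F=\mu Y$ and $\mathcal Y=\mathcal L/\mu$.

**II.** $\mathcal F=\mathcal L(X)+G(w,0)+\mu Y$ and $\mathcal Y=-G(w,0)/\mu$.

**III.** For $Y\in(\mathbb R^q)^n$, put $v_i=\langle u_i,\Pi(Y_i/\tau)\rangle$ and
$$\mathcal F=\mathcal L(X)+G(w,v),\qquad\mathcal Y_i=\tau\,\Psi(2w_{i-1})\,u_i.$$

**IV.** Fix unit vectors $\kappa(u,u')\in\mathbb R^{24q}$, indexed by $\mathcal U^2$, with pairwise inner products at most $1/2$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $16^qe^{-3q}<1$. Fix any $u_0\in\mathcal U$, and let $\chi(z)=1-\Psi(4\|z\|)$. Define
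$$\mathcal F=\sum_iV(X_i)-\sum_i\sum_{(u,u')\in\mathcal U^2}\chi\Big(\frac{Y_i}{\tau}-\kappa(u,u')\Big)\,\Psi\big(\langle u,\Pi(X_{i-1})\rangle\big)\,\Phi\big(\langle u',\Pi(X_i)\rangle\big),$$
$$\mathcal Y_i=\tau\,\Psi(2w_{i-1})\,\kappa(u_{i-1},u_i).$$
For $i=1$, the factor $\Psi(\langle u,\Pi(X_0)\rangle)$ is read as $1$.

In families I and IV, $\mathcal F$ does not depend on $u_1,\dots,u_n$. It can therefore be given to the algorithm in full.

**Lemma E.3.** *In every family, $\mathcal F(X,\mathcal Y(X))=\mathcal L(X)$. For an absolute constant $A\ge8$, the following upper bounds hold.*

| Family | $\operatorname{Lip}(\nabla\mathcal F)$ | Norm of $\nabla_Y\mathcal F$ on the graph of $\mathcal Y$ | $\operatorname{Lip}(\mathcal Y)$ | $\operatorname{Lip}(\nabla\mathcal Y)$ |
|---|---|---|---|---|
| I | $0$ | $\mu$ | $A\sqrt n/\mu$ | $A/\mu$ |
| II | $A$ | $\mu$ | $A/\mu$ | $A/\mu$ |
| III | $A/\tau$ | $0$ | $A\tau$ | $A\tau$ |
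| IV | $A/\tau^2$ | $0$ | $A\tau$ | $A\tau$ |

*Proof.* The identity and the graph bound are immediate in I and II.

In III, we have $v_i=\Psi(2w_{i-1})$ on the graph. Either $\Psi(w_{i-1})=0$, or $v_i=1$ and hence $1-\Psi(v_i)=\Psi'(v_i)=0$. So $G$ and its $Y$-gradient vanish on the graph.

In IV, the point $\mathcal Y_i/\tau$ lies on the segment from $0$ to $\kappa(u_{i-1},u_i)$. Its distance from every other codeword is at least $\sqrt3/2$, while $\chi$ is supported in the ball of radius $1/4$. Only the summand indexed by $(u_{i-1},u_i)$ can therefore contribute. Either $\Psi(w_{i-1})=0$, or the argument of $\chi$ is $0$, where $\chi=1$ and $\nabla\chi=0$. In both cases the summand equals link $i$ and has zero $Y$-gradient.

We turn to regularity. The maps $X\mapsto w$ and $Y\mapsto\tau v$ act blockwise and have Jacobians of norm $O(1)$. These Jacobians are $O(1)$-Lipschitz and $O(1/\tau)$-Lipschitz, respectively. Together with Lemmas E.1 and E.2, this gives rows I and II and the first entry of row III.

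In IV, the bumps for a fixed $i$ have disjoint supports. The active summand involves only $X_{i-1}$, $X_i$ and $Y_i$, and has Hessian norm $O(\tau^{-2})$. Separating even and odd $i$ gives the first entry of row IV.

Finally, in III and IV the block $\mathcal Y_i$ depends only on $X_{i-1}$, with first and second derivatives of size $O(\tau)$. This gives the remaining entries. ∎

### E.4 One Link per Round

**Lemma E.4.** *Let $q=\lceil8\rho^2\tau^{-2}\log(9n(Q+1))\rceil$ and $T<n$. In each family, the output of a $(T,Q)$-algorithm satisfies $\|\nabla\mathcal L\|>1/2$ with probability at least $5/9$. In families I and IV, this holds even if $\mathcal F$ is known.*

*Proof.* Call a point *$t$-blind* if $|w_j|<\tau$ for all $j>t$. For a UL query in family III, also require $|v_j|<\tau$ for all $j>t$.

Define $\mathcal F^t$ and $\mathcal Y^t$ by setting $w_j=v_j=0$ for $j>t$ in the formulas above. In III and IV, also set the response blocks $j>t$ to zero. In I and IV, put $\mathcal F^t=\mathcal F$. These truncations depend only on $u_1,\dots,u_t$. They have two properties.

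(a) *At a $t$-blind point, $\mathcal Y=\mathcal Y^{t+1}$.* All links, gate terms and response blocks of index at least $t+2$ vanish there. The remaining terms involve $w_j$ for $j\ge t+2$ only through $(|w_j|-\tau)_+=0$.

(b) *In a neighborhood of a $t$-blind point, $\mathcal F=\mathcal F^t$.* Only II and III need proof. Terms of index at least $t+2$ vanish, and terms of index at most $t$ are unchanged by the truncation. At index $t+1$ we have $\omega_{t+1}=1$ and $\Psi(v_{t+1})=0$, with $v=0$ in family II. The link and the gate term thus contribute
$$-\Psi(w_t)(2+w_{t+1})+\Psi(w_t)w_{t+1}=-2\Psi(w_t),$$
which does not involve $u_{t+1}$. Since blindness is an open condition, (b) follows.

Fix the algorithm's random seed, number the rounds $1,\dots,T$, and consider an auxiliary run. In this run, round $t$ is answered using $\mathcal Y^t$. UL queries made after exactly $t$ rounds are answered using $\mathcal F^t$.

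A point chosen after exactly $t$ rounds is then a function of $u_1,\dots,u_t$. This covers UL queries, the response queries of round $t+1$, and the output when $t=T$. For $j>t$ and any $z$ determined by $u_1,\dots,u_t$, Hoeffding's inequality gives
$$\Pr\big(|\langle u_j,\Pi(z)\rangle|\ge\tau\big)\le2e^{-q\tau^2/(8\rho^2)}.$$
Take a union bound over at most $2n(Q+1)$ such events. With probability at least $5/9$, for every $t$, all points chosen after exactly $t$ rounds are $t$-blind.

On this event, (a), (b) and induction over the queries show that the true run coincides with the auxiliary run. Since $T<n$, the output has $|w_n|<\tau$. Lemma E.1 completes the proof. ∎

### E.5 Proof of Theorem 4.10

For $\lambda>0$, set $x_0=0$ and
$$f(x,y)=2\varepsilon\lambda\,\mathcal F(x/\lambda,y/\lambda),\qquad y^*(x)=\bar y(x)=\lambda\,\mathcal Y(x/\lambda),\qquad g(x,y)=\tfrac12\|y-y^*(x)\|^2.$$
Then $\nabla\ell(x)=2\varepsilon\nabla\mathcal L(x/\lambda)$, and the initial gap is at most $8\varepsilon\lambda n$. The four columns of Lemma E.3 are multiplied by $2\varepsilon/\lambda$, $2\varepsilon$, $1$ and $1/\lambda$, respectively.

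Take $\mu=B/(2\varepsilon)$ and $n=\lfloor\Delta/(8\varepsilon\lambda)\rfloor$. In family I, lower $n$ to $\lfloor\mu^2/A^2\rfloor$ if that is smaller. Choose the remaining parameters as follows.

| Family | Used when | $\tau$ | $\lambda$ | Order of $n$ before rounding |
|---|---|---|---|---|
| I | $B>0$ | $1/8$ | $2A\varepsilon/H$ | $\min\{H\Delta,B^2\}\,\varepsilon^{-2}$ |
| II | $B\ge2A\varepsilon$ | $1/8$ | $2A\varepsilon/\min\{H,L_f\}$ | $\min\{H,L_f\}\,\Delta\varepsilon^{-2}$ |
| III | always | $(2L_y\varepsilon/L_f)^{1/2}$ | $A\tau/L_y$ | $\sqrt{L_fL_y}\,\Delta\varepsilon^{-3/2}$ |
| IV | always | $(2L_y\varepsilon/L_f)^{1/3}$ | $A\tau/L_y$ | $(L_fL_y^2)^{1/3}\Delta\varepsilon^{-4/3}$ |

In III and IV, the condition $L_y\varepsilon\le cL_f$ ensures $\tau\le1/A\le1/8$. Substituting into Lemma E.3 verifies Assumptions 4.1 and 4.2, with $\beta_t=0$, in every row.

Every row has $n=O(T_1)$ and $\tau^{-2}=O(L_f/(L_y\varepsilon))$. The dimension hypothesis therefore provides the required $nq$ UL coordinates and at most $24nq$ LL coordinates. The function $f$ ignores any further coordinates, and further response coordinates are set to zero.

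Suppose that $T<n$. By Lemma E.4 and averaging over $u_1,\dots,u_n$, there is a fixed instance on which the algorithm fails with probability at least $5/9$. A successful algorithm must therefore have $T\ge n$ in every applicable row. This is trivial when $n=0$.

Rows I and IV give $T\ge cT_2-1$, even when $f$ is known.

For the first bound, use rows I–III and the inequality
$$\min\{H\Delta,\ L_f\Delta+B^2\}\le\min\{H\Delta,B^2\}+\min\{H,L_f\}\Delta.$$
If row II is unavailable, then $B<2A\varepsilon$, and so
$$\min\{H,L_f\}\le\sqrt{BL_yL_f}\le\sqrt{2A\varepsilon L_fL_y}.$$
Its contribution is then within a constant factor of that of row III. Hence $T\ge cT_1-1$ in all cases. ∎
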